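\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{tcolorbox}

\newtcolorbox{graybox}{colback=gray!10,colframe=gray!10,boxrule=0pt,arc=2pt}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Definition,sibling=theorem]{definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\unu}{\underline\nu}
\newcommand{\Pfree}{\Phi_{free}}
\newcommand{\Pdep}{\Phi_{dep}}

\title{The Heavy-Tailed Adaptation Frontier from a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a heavy-tailed bandit, most of the mean of an arm may come from rewards that are almost never observed. The standard model asks only that $\E[|X|^{1+\epsilon}]\le u$ for some $\epsilon\in(0,1]$ and $u>0$. Genalti and Metelli (2026) showed that a learner who is not told $u$ must trade its distribution-free regret against its distribution-dependent regret. Their proof relies on the chain rule for the KL divergence, the Bretagnolle--Huber inequality, and the minimax lower bound for known $u$.

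We prove the same theorem, under the same hypotheses and with a larger constant, without any of these tools. We count the rounds of a single run, and the only probabilistic estimate is a union bound. The same count yields their lower bounds for unknown $\epsilon$. As a separate result, we refine the argument and show that the best constant in the trade-off is exactly $\epsilon/(e(1+\epsilon))$.
\end{abstract}

\section{Introduction}

When rewards are heavy-tailed, an arm that has returned nothing for a long time may still be the best one. A moment bound $\E[|X|^{1+\epsilon}]\le u$ limits how much such an arm can hide. A learner who knows $\epsilon$ and $u$ can therefore decide when to abandon it, and attains regret
\[
 \widetilde{\mathcal O}\big(u^{\frac1{1+\epsilon}}K^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}\big)
\]
with $K$ arms and $T$ rounds \citep{bubeck2013}. Without $u$, this rate is out of reach \citep{genalti2024}, and \citet{genalti2025} asked what replaces it. The main theorem of \citet[Theorem~4]{genalti2026} answers with a frontier: a sublinear distribution-free rate $\Pfree$ and a distribution-dependent rate $\Pdep$ of the same strategy always obey
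\begin{equation}\label{eq:intro}
 \Pdep(K,T)\,\Pfree(K,T)^{\frac{1+\epsilon}{\epsilon}}\ge\big(c_\epsilon-o(1)\big)\,T^{\frac{1+\epsilon}{\epsilon}}.
\end{equation}

\paragraph{Contributions.}
We give a short, elementary proof of Equation~\eqref{eq:intro} (Theorem~\ref{thm:main}). Suppose that, on a deterministic instance, a strategy pulls a worthless arm $x$ times on average. Now let that arm pay a large prize with probability $\beta$ at each pull. The strategy cannot react before it sees a prize, so it pulls the arm at most
\begin{equation}\label{eq:count}
 x+\beta Tx
\end{equation}
times on average. If low regret requires $T/2$ pulls, and $x\le T/4$, then $x\ge1/(4\beta)$. For the right $\beta$, this is the frontier. Appendix~\ref{app:main} contains the complete proof, which uses no outside result.

We then give two further results, on which that proof does not depend. The same count proves the lower bounds of \citet{genalti2026} for unknown $\epsilon$ (Theorem~\ref{thm:pair}). A refinement of it gives $c_\epsilon=\epsilon/(e(1+\epsilon))$, and we exhibit a strategy attaining this value (Theorem~\ref{thm:sharp}).

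\section{Heavy-Tailed Bandits}

\paragraph{Interaction Protocol.}
An instance is a tuple $\unu=(\nu_1,\ldots,\nu_K)$ of $K\ge2$ distributions on $\mathbb R$. The $s$-th pull of arm $i$ returns $X_{i,s}\sim\nu_i$, and all these variables are independent. In each of $T$ rounds, a strategy chooses an arm as a measurable function of its past observations and of a random seed $\omega$. The seed holds all its internal randomness and is independent of the rewards. The strategy may depend on $K$, $T$ and $\epsilon$, but it is not given $u$. We write $N_i(T)$ for the number of pulls of arm $i$, and $\delta_z$ for the point mass at $z$.

\paragraph{Moments and Regret.}
For $\epsilon\in(0,1]$ and $u>0$, the class $\mathcal H_{\epsilon,u}$ consists of the instances with $\E_{X\sim\nu_i}[|X|^{1+\epsilon}]\le u$ for all $i$. With means $\mu_i$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$, the regret is
\[
 R_T(\unu)=\sum_{i=1}^K\Delta_i\,\E_{\unu}[N_i(T)].
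\]
Throughout, we abbreviate $\rho=\epsilon/(1+\epsilon)\in(0,1/2]$.

\paragraph{Lower Bounds for Adaptivity.}
\citet{hadiji2023} proved the analogue of Equation~\eqref{eq:intro} for bounded rewards of unknown range. They add a rare, large atom to one arm and apply a KL inequality. \citet{genalti2026} follow this plan with the instances of \citet{genalti2024}, and theirs is the only earlier proof of Equation~\eqref{eq:intro} that we know. We keep their instances and, up to a constant, their choice of $\beta$. From \citet{hadiji2023} we also take the idea of applying the distribution-free guarantee to the unperturbed instance as well as the perturbed one.

Arguing on the event that a rare atom is never drawn is classical in mean estimation \citep{bahadur1956,devroye2016}. In bandits, the closest argument is that of \citet{do2026}, who use this event for a different lower bound, on two-armed strategies with a logarithmic exploration budget. They cut off the number of pulls by Markov's inequality and then apply a likelihood-ratio identity. The linear bound in Equation~\eqref{eq:count} needs neither step.

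\section{Regret Rates without the Moment Bound}

We use the two notions of rate of \citet{genalti2026}. Both are positive functions of $(K,T)$, which may depend on $\epsilon$ but not on $u$.

\begin{definition}[Moment-free distribution-free rate]\label{def:free}
A strategy has distribution-free rate $\Pfree$ if, for all $K\ge2$ and $T\ge1$, the number $\Phi=\Pfree(K,T)$ satisfies
\begin{equation}\label{eq:free}
 R_T(\unu)\le u^{\frac1{1+\epsilon}}\,\Phi\qquad\text{for all }u>0\text{ and }\unu\in\mathcal H_{\epsilon,u}.
\end{equation}
\end{definition}

\begin{definition}[Distribution-dependent rate]\label{def:dep}
A strategy has distribution-dependent rate $\Pdep$ if, for all $K\ge2$, $u>0$ and $\unu\in\mathcal H_{\epsilon,u}$,
\[
 \limsup_{T\to\infty}\frac{R_T(\unu)}{\Pdep(K,T)}\le\sum_{i=1}^K\Delta_i.
\]
\end{definition}

\section{$u$-adaptivity: \textit{Just count the rounds}}

The following is Theorem~4 of \citet{genalti2026}, with an explicit constant.

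\begin{restatable}[The trade-off]{theorem}{mainthm}\label{thm:main}
Let $\epsilon\in(0,1]$. Suppose that a strategy has rates $\Pfree$ and $\Pdep$, with $\Pfree(K,T)=o(T)$ for each fixed $K$. Then, for every $K\ge2$,
\[
 \liminf_{T\to\infty}\ \Pdep(K,T)\left(\frac{\Pfree(K,T)}{T}\right)^{\frac{1+\epsilon}{\epsilon}}\ \ge\ c_\epsilon,
 \qquad\text{where } c_\epsilon=4^{-1-\frac{1+\epsilon}{\epsilon}}.
\]
\end{restatable}

The proof is in Appendix~\ref{app:main}. It starts from the instance in which arm $1$ pays $1$ and all other arms pay $0$. Let $x_i$ be the expected number of pulls of arm $i\ge2$ there. We let this arm pay $2/\beta$ with probability $\beta$, which makes it optimal, and ask where the $T$ rounds go.

\begin{graybox}
\[
 T\ \le\ \underbrace{x_i}_{\text{arm $i$, no prize found}}
 \ +\ \underbrace{\beta Tx_i}_{\text{arm $i$, prize found}}
 \ +\ \underbrace{2\beta^{-\rho}\,\Pfree(K,T)}_{\text{other arms}}.
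\]
The first term is eventually at most $T/4$, and we choose $\beta$ to make the last one $T/2$. The middle term must then be at least $T/4$.
\end{graybox}

\paragraph{Comparison with the Original Proof.}
\citet{genalti2026} compute the KL divergence between the laws of two histories, pass from pull counts to the event $\{N_i(T)>T/2\}$, and apply the Bretagnolle--Huber inequality. The result involves $x_i$ both linearly and in an exponent. Solving it gives a bound of order $\min\{T,1/\beta\}$, and the minimax lower bound of \citet{bubeck2013} is then invoked to remove the minimum. Our inequality is linear in $x_i$ from the start, and none of these steps arises. Their constant is at most $16^{-1/\rho}/32$. At $\epsilon=1$ this is $1/8192$, against $1/64$ here.

\section{The same count suffices for unknown $\epsilon$}

Fix a strategy, $K$ and $T$. For each $\epsilon\in(0,1]$, let $\Phi_\epsilon\in[0,\infty]$ be the least $\Phi$ satisfying Equation~\eqref{eq:free}. This is the normalized regret profile of \citet{genalti2026}, and the next statement contains their Theorem~8 and Corollary~9.

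\begin{restatable}[Trade-off across moment orders]{theorem}{pairthm}\label{thm:pair}
Let $T\ge K\ge2$ and $\epsilon,\epsilon'\in(0,1]$. Every strategy with $\Phi_{\epsilon'}\le T/4$ satisfies
\[
 \Phi_\epsilon\,\Phi_{\epsilon'}^{\frac{\epsilon}{1+\epsilon}}\ge\tfrac1{12}\,TK^{\frac{\epsilon}{1+\epsilon}}.
\]
Moreover, every strategy satisfies $\sup_{\epsilon\in(0,1]}\Phi_\epsilon\ge T/4$.
\end{restatable}

The proof, in Appendix~\ref{app:pair}, bounds $x_i$ with the guarantee at order $\epsilon'$ and applies the count at order $\epsilon$.

\section{Characterizing the Optimal Constant}\label{sec:sharp}

The proof of Theorem~\ref{thm:main} gives up constants for brevity. We can instead keep the exact probability of missing the prize, let the prize grow, and optimize $\beta$. The resulting constant cannot be improved.

\begin{restatable}[Optimal constant]{theorem}{sharpthm}\label{thm:sharp}
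Let $\epsilon\in(0,1]$. Theorem~\ref{thm:main} holds with $c_\epsilon=\rho/e$. Moreover, there is a strategy, with rates satisfying its hypotheses, for which the limit inferior equals $\rho/e$ for every $K\ge2$.
\end{restatable}

\paragraph{A Matching Strategy.}
Fix $a$ with $1/(1+\epsilon)<a<1/(1+\rho)$, and set $m=\lceil T^a\rceil$ and $L=\lceil\log(2T)\rceil$. The strategy runs the following steps, halting when the horizon is reached.
\begin{enumerate}
 \item Pull every arm $m$ times, and give arm $i$ the index
 \[
  U_i=\frac1m\sum_{s=1}^mX_{i,s}+\frac Lm\Big(\sum_{s=1}^mX_{i,s}^2\Big)^{1/2}.
 \]
 \item Select an arm of largest index, breaking ties by label. If it has already been \emph{inspected}, commit to it. Otherwise inspect it: pull it $mL$ more times and replace its index by the average $\widehat\mu_i$ of these new rewards. Then repeat this step.
\end{enumerate}

Intuitively, any visible fluctuation of the best arm inflates its index. To first order, the strategy then errs only when a prize stays unseen, which is the event used in the lower bound. The bonus is in the spirit of \citet{audibert2009}, and \citet{gupta2026} also pair forced exploration with data-driven optimism. Step~2 has the form of the search rule of \citet{weitzman1979}. The analysis is in Appendix~\ref{app:sharp}.

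\section{Conclusions and Future Directions}

The adaptivity lower bounds of \citet{genalti2026} all follow from one linear inequality, proved by a union bound. Refining it identifies the optimal constant of the frontier. We did not revisit their upper bounds. Our matching strategy uses $\epsilon$ and $T$, and covers only the exponents $a$ of Section~\ref{sec:sharp}. We leave open whether the same constant is attained on the rest of the frontier, or by an anytime strategy.

\begin{thebibliography}{99}

\bibitem[Audibert et~al.(2009)]{audibert2009}
J.-Y. Audibert, R.~Munos, and C.~Szepesv\'ari.
Exploration--exploitation tradeoff using variance estimates in multi-armed bandits.
\emph{Theoretical Computer Science}, 410(19):1876--1902, 2009.

\bibitem[Bahadur and Savage(1956)]{bahadur1956}
R.~R. Bahadur and L.~J. Savage.
The nonexistence of certain statistical procedures in nonparametric problems.
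\emph{Annals of Mathematical Statistics}, 27(4):1115--1122, 1956.

\bibitem[Bubeck et~al.(2013)]{bubeck2013}
S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi.
Bandits with heavy tail.
\emph{IEEE Transactions on Information Theory}, 59(11):7711--7717, 2013.

\bibitem[Devroye et~al.(2016)]{devroye2016}
L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira.
Sub-Gaussian mean estimators.
\emph{Annals of Statistics}, 44(6):2695--2725, 2016.

\bibitem[Do and Nguyen(2026)]{do2026}
N.~T. Do and D.~H. Nguyen.
Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits.
arXiv:2611.12140, 2026.

\bibitem[Genalti et~al.(2024)]{genalti2024}
G.~Genalti, L.~Marsigli, N.~Gatti, and A.~M. Metelli.
$(\varepsilon,u)$-adaptive regret minimization in heavy-tailed bandits.
In \emph{Conference on Learning Theory}, pages 1882--1915, 2024.

\bibitem[Genalti and Metelli(2025)]{genalti2025}
G.~Genalti and A.~M. Metelli.
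Open problem: Regret minimization in heavy-tailed bandits with unknown distributional parameters.
In \emph{Conference on Learning Theory}, 2025.

\bibitem[Genalti and Metelli(2026)]{genalti2026}
G.~Genalti and A.~M. Metelli.
Parameter-free heavy-tailed bandits.
arXiv:2607.29460, 2026.

\bibitem[Gupta et~al.(2026)]{gupta2026}
P.~Gupta, A.~Sethi, and S.~Agrawal.
Reliable scale-free bandits via empirical likelihood.
arXiv:2610.18055, 2026.

\bibitem[Hadiji and Stoltz(2023)]{hadiji2023}
H.~Hadiji and G.~Stoltz.
Adaptation to the range in $K$-armed bandits.
\emph{Journal of Machine Learning Research}, 24(13):1--33, 2023.

\bibitem[von Bahr and Esseen(1965)]{vonbahr1965}
B.~von Bahr and C.-G. Esseen.
Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$.
\emph{Annals of Mathematical Statistics}, 36(1):299--303, 1965.

\bibitem[Weitzman(1979)]{weitzman1979}
M.~L. Weitzman.
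Optimal search for the best alternative.
\emph{Econometrica}, 47(3):641--654, 1979.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of the Trade-off for Unknown $u$}\label{app:main}

Let $\unu^0=(\delta_1,\delta_0,\ldots,\delta_0)$ and $x_i=\E_{\unu^0}[N_i(T)]$. This instance lies in $\mathcal H_{\epsilon,1}$, its gaps sum to $K-1$, and $R_T(\unu^0)=\sum_{i\ge2}x_i$.

\begin{lemma}[Counting the rounds]\label{lem:count}
If a strategy satisfies Equation~\eqref{eq:free}, then for every $i\ge2$ and $\beta\in(0,1]$,
\[
 T\le x_i+\beta Tx_i+2\beta^{-\rho}\Phi.
\]
\end{lemma}

\begin{proof}
Obtain $\unu'$ from $\unu^0$ by letting arm $i$ pay $2/\beta$ with probability $\beta$, and $0$ otherwise. We bound the expected numbers of pulls on $\unu'$, which sum to $T$.

\emph{The other arms.} Arm $i$ has mean $2$, so every other arm has gap at least $1$. The largest $(1+\epsilon)$-moment in $\unu'$ is $\beta(2/\beta)^{1+\epsilon}=(2\beta^{-\rho})^{1+\epsilon}$. Hence the other arms together receive at most $R_T(\unu')\le2\beta^{-\rho}\Phi$ pulls in expectation.

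\emph{Arm $i$.} Fix the seed $\omega$. The run on $\unu^0$ is then deterministic, and pulls arm $i$ some number $n=n(\omega)$ of times. If $X_{i,1}=\cdots=X_{i,n}=0$ on $\unu'$, then every reward read by that run is unchanged. The run on $\unu'$ is therefore the same, round by round, and $N_i(T)=n$. Otherwise, which has probability at most $\beta n$ by a union bound, we use $N_i(T)\le T$. Thus $\E_{\unu'}[N_i(T)\mid\omega]\le n+\beta Tn$, and averaging over $\omega$ gives $\E_{\unu'}[N_i(T)]\le x_i+\beta Tx_i$.
\end{proof}

\mainthm*

\begin{proof}
Fix $K$, and let $T$ be large enough that $\Phi=\Pfree(K,T)\le T/4$. For $i\ge2$, apply Lemma~\ref{lem:count} with $\beta=(4\Phi/T)^{1/\rho}\in(0,1]$. The first term is $x_i\le R_T(\unu^0)\le\Phi\le T/4$, and the last equals $T/2$. Hence $\beta Tx_i\ge T/4$. Averaging over $i\ge2$,
\[
 \frac{R_T(\unu^0)}{K-1}\ \ge\ \frac1{4\beta}\ =\ c_\epsilon\left(\frac T\Phi\right)^{1/\rho}.
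\]
The instance $\unu^0$ does not depend on $T$, so by Definition~\ref{def:dep} the left-hand side is at most $(1+o(1))\,\Pdep(K,T)$. Multiplying by $(\Phi/T)^{1/\rho}$ gives the claim.
\end{proof}

\section{Proof of the Trade-off for Unknown $\epsilon$}\label{app:pair}

\pairthm*

\begin{proof}
We first check that $\Phi_{\epsilon'}\ge K/6$. When all arms pay $0$, at least half of them are not pulled in the first $\lfloor K/2\rfloor$ rounds. So some arm $j$ is missed in these rounds with probability at least $1/2$. If arm $j$ pays $1$ instead, the same seeds still miss it. This instance lies in $\mathcal H_{\epsilon',1}$ and has regret at least $\lfloor K/2\rfloor/2\ge K/6$.

Now suppose that $\Phi_{\epsilon'}\le T/4$, and set $\beta=K/(8\Phi_{\epsilon'})\in(0,1]$. Since $R_T(\unu^0)\le\Phi_{\epsilon'}$, some $i\ge2$ has $x_i\le\Phi_{\epsilon'}/(K-1)$. For this arm, $x_i\le T/4$ and $\beta x_i\le1/4$. Lemma~\ref{lem:count} then gives
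\begin{equation}\label{eq:pair}
 \Phi_\epsilon\ge\frac T4\,\beta^\rho=\frac T4\left(\frac{K}{8\Phi_{\epsilon'}}\right)^{\rho},
\end{equation}
which is also true if $\Phi_\epsilon=\infty$. The first claim follows from $4\cdot8^\rho\le4\sqrt8<12$.

The second claim is immediate if $\Phi_1>T/4$. Otherwise, take $\epsilon'=1$ in Equation~\eqref{eq:pair} and let $\epsilon\to0$.
\end{proof}

\section{Proof of the Optimal Constant}\label{app:sharp}

To analyze the strategy of Section~\ref{sec:sharp}, we use the inequality of \citet{vonbahr1965}: independent centered variables $\xi_s$ satisfy $\E|\sum_s\xi_s|^r\le2\sum_s\E|\xi_s|^r$ for $1\le r\le2$. Write $V=u^{1/(1+\epsilon)}$. On $\mathcal H_{\epsilon,u}$ we have $\E|X_{i,s}-\mu_i|^{1+\epsilon}\le(2V)^{1+\epsilon}$, so an average $\overline X$ of $k$ rewards of arm $i$ satisfies
\begin{equation}\label{eq:vbe}
 \E|\overline X-\mu_i|^{1+\epsilon}\le8\,(Vk^{-\rho})^{1+\epsilon}.
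\end{equation}

\begin{lemma}[Accuracy of the index]\label{lem:index}
For every instance in $\mathcal H_{\epsilon,u}$ and every arm $i$,
\[
 \E[(\mu_i-U_i)_+]\le Vm^{-\rho}\big((\rho/e)^\rho+10L^{-\epsilon/2}\big)
 \qquad\text{and}\qquad
 \|U_i-\mu_i\|_{1+\epsilon}\le(8+L)Vm^{-\rho}.
\]
\end{lemma}

\begin{proof}
For $s\le m$, let $Y_s=X_{i,s}/(Vm^{1-\rho})$, so that $m\E|Y_1|^{1+\epsilon}\le1$. With $S=\sum_sY_s$ and $Q=(\sum_sY_s^2)^{1/2}$,
\[
 \mu_i-U_i=Vm^{-\rho}\,W,\qquad\text{where } W=\E S-S-LQ.
\]
Equation~\eqref{eq:vbe} gives $\E|S-\E S|^{1+\epsilon}\le8$, and $Q^{1+\epsilon}\le\sum_s|Y_s|^{1+\epsilon}$ gives $\E Q^{1+\epsilon}\le1$. The second claim follows by the triangle inequality.

For the first claim, let $\eta=L^{-1/2}$ and $A=\{Q\le\eta\}$. Outside $A$ we have $LQ>\sqrt L$, so
\[
 \E[W_+\mathbf 1_{A^c}]\le\E\big[(\E S-S-\sqrt L)_+\big]\le L^{-\epsilon/2}\,\E|S-\E S|^{1+\epsilon}\le8L^{-\epsilon/2}.
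\]
Let $Z_s=Y_s\mathbf 1\{|Y_s|\le\eta\}$, $S'=\sum_sZ_s$, $\lambda=m\Prob(|Y_1|>\eta)$ and $v=m\E Z_1^2$. On $A$ we have $S=S'$, and H\"older's inequality gives $\E S-\E S'\le\lambda^\rho$. Since $S'$ has variance at most $v$, the Cauchy--Schwarz inequality yields
\[
 \E[W_+\mathbf 1_A]\le\lambda^\rho\,\Prob(A)+\E\big[|S'-\E S'|\mathbf 1_A\big]\le\lambda^\rho\,\Prob(A)+\sqrt{v\,\Prob(A)}.
\]
On $A$, no $|Y_s|$ exceeds $\eta$. Hence $\Prob(A)\le e^{-\lambda}$, and the first term is at most $\lambda^\rho e^{-\lambda}\le(\rho/e)^\rho$. Also, since $e^{-y}\le1-y/2$ on $[0,1]$,
\[
 \Prob(A)\le\E\Big[\exp\Big(1-\sum_sZ_s^2/\eta^2\Big)\Big]\le e^{1-v/(2\eta^2)}.
\]
As $ye^{1-y}\le1$, the second term is at most $\sqrt2\,\eta\le2L^{-\epsilon/2}$. Adding the three bounds proves the first claim.
\end{proof}

\sharpthm*

\begin{proof}
\emph{Lower bound.} Let $\Phi=\Pfree(K,T)$ and $\beta\in(0,1)$. In the proof of Lemma~\ref{lem:count}, replace the prize $2/\beta$ by $h/\beta$, where $h\ge2$. Given the seed, the first $n$ rewards of arm $i$ vanish with probability $(1-\beta)^n$. In that case, $T-n$ rounds are spent on arms with gap at least $h-1$. By Equation~\eqref{eq:free} and Jensen's inequality,
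\[
 h\beta^{-\rho}\Phi\ge(h-1)\,\E\big[(T-n)(1-\beta)^n\big]\ge(h-1)\big(T(1-\beta)^{x_i}-x_i\big).
\]
Since $x_i$ does not depend on $h$, letting $h\to\infty$ gives $T(1-\beta)^{x_i}\le x_i+\beta^{-\rho}\Phi$.

For large $T$, take $\beta=e(\Phi/T)^{1/\rho}$, which tends to $0$. As $x_i\le\Phi=o(T)$, we get $(1-\beta)^{x_i}\le e^{-\rho}+o(1)$, and so $\liminf_T\beta x_i\ge\rho$. Averaging over $i\ge2$ and applying Definition~\ref{def:dep} to $\unu^0$ gives $\liminf_T\beta\,\Pdep(K,T)\ge\rho$, which is the claimed bound.

\emph{Distribution-free rate of the strategy.} Define $\widehat\mu_i$ as the average of $X_{i,m+1},\ldots,X_{i,m+mL}$ for every arm, inspected or not. By Equation~\eqref{eq:vbe}, the error $D=\max_i|\widehat\mu_i-\mu_i|$ satisfies $\E D\le8KV(mL)^{-\rho}$.

Let $i^*$ be an optimal arm, and let $J$ be the arm to which the strategy commits if it is not halted. At that moment, $J$ has the largest index, so $\widehat\mu_J\ge\min\{U_{i^*},\widehat\mu_{i^*}\}$. It follows that
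\[
 \Delta_J\le(\mu_{i^*}-U_{i^*})_+ +2D.
\]
At most $Km(L+1)$ rounds precede the commitment, and every gap is at most $2V$. By Lemma~\ref{lem:index}, the strategy has the rate
\[
 \Pfree(K,T)=2Km(L+1)+Tm^{-\rho}\big((\rho/e)^\rho+10L^{-\epsilon/2}+16KL^{-\rho}\big).
\]
Since $a<1/(1+\rho)$, we have $mL=o(Tm^{-\rho})$. Thus, for each fixed $K$,
\begin{equation}\label{eq:sharpfree}
 \Pfree(K,T)=(1+o(1))\,T\left(\frac{\rho}{em}\right)^{\rho}=o(T).
\end{equation}

\emph{Distribution-dependent rate of the strategy.} Fix an instance with smallest positive gap $\Delta_{\min}$; if there is no positive gap, the regret is zero. By Lemma~\ref{lem:index}, Equation~\eqref{eq:vbe} and Markov's inequality, with probability $1-\mathcal O(L^2m^{-\epsilon})$ every $U_i$ and every $\widehat\mu_i$ is at distance less than $\Delta_{\min}/2$ from $\mu_i$. On this event, Step~2 selects only optimal arms. Therefore,
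\[
 R_T(\unu)\le m\sum_{i=1}^K\Delta_i+\mathcal O(TL^2m^{-\epsilon}).
\]
The last term is $o(m)$ because $a>1/(1+\epsilon)$, so the strategy has the rate $\Pdep(K,T)=m$. Together with Equation~\eqref{eq:sharpfree}, this gives $\Pdep(K,T)\,(\Pfree(K,T)/T)^{1/\rho}\to\rho/e$.
\end{proof}

\end{document}
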